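# On Questor Sets for Every Input: How Many Initial Pairs Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beltrán and Pardo solve most polynomial systems by linear homotopy from an initial pair drawn from a questor set. We ask how many fixed pairs are needed if *every* nonsingular system is to be reached from one of them along a path of regular zeros. For $n\ge2$ equations of the same degree $d\ge2$, with $N+1$ coefficients in all, the answer lies between $N/200$ and $2N+2$. For fixed composite $d\ge6$ it is $(2+o(1))N$ as $n\to\infty$, twice the most that the Schwarz genus can give. Moreover, there exist $4N+2$ pairs that together solve every nonsingular system in a number of steps polynomial in $N$ and in its condition number.

## 1 Introduction

Shub and Smale [SS94] proved that there are initial pairs from which linear homotopy solves most polynomial systems in polynomial time. Beltrán and Pardo [BP08] turned this into an algorithm by constructing a *questor set*, in which a random pair is efficient for most inputs. They point out an analogy with the correct test sequences of [HS82] and with the starting points for Newton's method of [HSS01]. Those two objects have a stronger property: they are short lists that work for all inputs. We study how far questor sets can be improved in this direction.

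Throughout, $n\ge2$ and $d\ge2$. Let $H_d$ be the space of complex forms of degree $d$ in $X_0,\dots,X_n$, and let $\mathcal H:=H_d^n$. We put

$$K:=\dim H_d=\binom{n+d}{d},\qquad N+1:=nK,\qquad \mathcal D:=d^n .$$

The zero set of $f\in\mathcal H$ is $V(f)\subseteq\mathbb P_n(\mathbb C)$. A zero is *regular* if $Df$ has rank $n$ there. The discriminant variety $\Sigma$ consists of the systems with a zero that is not regular. The other systems are called *nonsingular*.

Our first result is the following. Its terms are made precise in Subsection 1.1.

**Theorem 1** *Let $Q(n,d)$ be the least number of initial pairs such that every nonsingular system is reached from one of them. For all $n,d\ge2$,*

$$\frac N{200}<Q(n,d)\le 2N+2 .$$

### 1.1 Questor Sets and Earlier Work

**Initial Pairs.** An *initial pair* $(g,\zeta)$ consists of a system $g\in\mathcal H$ and a regular zero $\zeta$ of $g$. The other zeros of $g$ may be singular.

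**Definition 2** *The pair $(g,\zeta)$ reaches $f$ if there is a continuous curve $\zeta_t$, $0\le t\le1$, with $\zeta_0=\zeta$, such that $\zeta_t$ is a regular zero of $f_t:=(1-t)g+tf$. A set of pairs is a universal questor set if every $f\notin\Sigma$ is reached by one of its members.*

Let $\mu_{\rm norm}$ be the normalized condition number [BCSS98]. We write

$$\mu(g,\zeta;f):=\max_t\mu_{\rm norm}(f_t,\zeta_t),\qquad \mu_{\max}(f):=\max_{x\in V(f)}\mu_{\rm norm}(f,x),$$

with $\mu(g,\zeta;f):=\infty$ if $f$ is not reached. Certified path following finds an approximate zero of $f$ in $O(d^{3/2}\mu(g,\zeta;f)^2)$ Newton steps [BC11, Theorem 3.1]. Thus, reaching $f$ only asks that this bound be finite.

**Average and Condition-Based Results.** The algorithm of [BP08] was shown to have average polynomial time versions in [BP09, BP11], and faster methods appear in [ABB+16, Lai20]. Lairez [Lai17] removed the randomness by extracting the initial pair from the input. For a fixed nonsingular input, Bürgisser and Cucker [BC11, Theorem 3.7] bound the expected number of steps from a random pair by $O(d^3nN\mu_{\max}(f)^2)$. None of these results provides a fixed finite set valid for all inputs.

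**Topological Bounds.** A pair selects a zero continuously on the open set of systems that it reaches. Hence $Q(n,d)$ is at least the Schwarz genus of the covering of $\mathcal H\setminus\Sigma$ by zeros. Genera of this kind were used by Smale [Sma87] and Vassiliev [Vas89, Vas92] to bound the number of branchings in root finding.

This route cannot give more than $N+1$. Indeed, the covering is pulled back from $\mathbb P(\mathcal H)\setminus\Sigma$, a smooth affine variety of dimension $N$. That variety has the homotopy type of an $N$-dimensional complex, so the genus is at most $N+1$ [Sch66]. We know of no earlier study of $Q(n,d)$ itself.

### 1.2 The size of a universal questor set.

Our main result shows that linear homotopy can need twice as many pairs as any genus bound requires.

**Theorem 3 (Main Result)** *Let $d\ge6$ be a fixed composite number. As $n\to\infty$,*

$$Q(n,d)\ge\Big(2-O\Big(\frac{\log n}{\sqrt n}\Big)\Big)N .$$

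*In particular, $Q(n,d)/N\to2$.*

No genericity is assumed of the pairs. They may share their zero, as in [BP08], or their system, or be arbitrarily close to one another.

For the converse, a *random pair* has $g$ uniform in the Bombieri–Weyl unit sphere $\mathbb S$ of $\mathcal H$ and $\zeta$ uniform in $V(g)$. Such pairs can be sampled efficiently [BP11].

**Theorem 4** *There is a universal constant $C$ with the following property. Let $M\ge b\ge2N+2$ be integers, and draw $M$ independent random pairs. With probability at least $1-2^{-b}$, for every $f\notin\Sigma$ all but at most $b-1$ of the pairs satisfy*

$$\mu(g,\zeta;f)^2\le\Big(C\,\frac Mb\,d^{11}n^3N^2\mu_{\max}(f)^8\Big)^{b/(b-2N-1)} .$$

The case $M=b=2N+2$ gives the upper bound in Theorem 1. For $M=b=4N+2$ the exponent is $2$. Interleaving these $4N+2$ homotopies therefore solves every nonsingular $f$ in a number of steps polynomial in $N$ and $\mu_{\max}(f)$.

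**Corollary 5** *Let $0<\varepsilon<1$. Consider the probability distributions on initial pairs under which each nonsingular system is reached with probability at least $1-\varepsilon$. The least size of their support lies between $(Q(n,d)-1)/\varepsilon$ and $\lceil(2N+1)/\varepsilon\rceil$.*

*Proof.–* Let the support have $M$ elements, so that $M\ge Q:=Q(n,d)$. Its $Q-1$ heaviest pairs all miss some nonsingular system, and their weight is at least $(Q-1)/M$. For the upper bound, use Theorem 4 with $b=2N+2$ and the uniform distribution. ■

Our lower bounds concern regular paths. They do not exclude that an uncertified Newton iteration jumps over a singular point, and we do not bound the condition number of the systems that are missed. The sets of Theorem 4 are obtained by sampling, not explicitly. We leave open whether the constant $2$ is also correct for $d=4$ and for prime $d$.

Section 2 contains three lemmas on paths. The lower bound in Theorem 1 is proved in Section 3, Theorem 3 in Section 4, and Theorem 4 in Section 5.

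## 2 Basic Notation and Facts on Paths

Near a point of $\mathbb P_n(\mathbb C)$ we fix an affine chart and treat forms as functions. We write $\mathrm i=\sqrt{-1}$. By Bézout's inequality [Ful84, Example 8.4.2], a system with $\mathcal D$ regular zeros has no other zero, and so is nonsingular.

In Sections 2 to 4 we write the homotopy as $g+\tau f$, $\tau\ge0$. The *path* of $(g,\zeta)$ for $f$ is the maximal continuation of $\zeta$ by regular zeros. By the implicit function theorem, existence on a compact interval is an open condition on $f$, and there the path depends continuously on $f$. Reaching $f$ is also an open condition.

The first lemma is the familiar "gamma trick" (cf. [MS87]).

**Lemma 6** *For every $f$ and all but finitely many $\gamma$ with $|\gamma|=1$, the path of $(\gamma g,\zeta)$ for $f$ exists on $[0,\infty)$.*

*Proof.–* Let $\Gamma$ be the irreducible component of $\{(\tau,x)\in\mathbb C\times\mathbb P_n(\mathbb C):(g+\tau f)(x)=0\}$ through $(0,\zeta)$. It is a curve, and only finitely many of its points are singular zeros. Take an open ray from $0$ avoiding their $\tau$-coordinates. The continuation along this ray stays in $\Gamma$. Its accumulation points at finite $\tau\ne0$ are therefore regular, so it never stops. ■

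Given pairs $(g^j,\zeta^j)$, $1\le j\le m$, a *rotation* multiplies all the $g^j$ by the same $\gamma$. This does not affect universality. We call $f$ *tame* if $V(f)$ is finite and all $m$ paths exist on $[0,\infty)$. If $V(f)$ is finite, an arbitrarily small rotation makes $f$ tame.

**Lemma 7** *Let $f$ be tame. Each path converges to a zero $p$ of $f$, its landing point. Let $B$ be a small closed ball about $p$, and let $\tau_1$ be large enough. For all $f'$ close enough to $f$, the path for $f'$ is close to that for $f$ on $[0,\tau_1]$, and afterwards stays in $B$ as long as it exists.*

*Proof.–* The accumulation set of the path is a connected subset of $V(f)$, hence a point. On $\partial B$, the values of all $f'$ near $f$ are bounded away from $0$. So $g+\tau f'$ has no zero on $\partial B$ for $\tau\ge\tau_1$. ■

When using this lemma, we write $o(1)$ for a quantity that is made arbitrarily small by choosing, in this order, $B$ small, $\tau_1$ large and $f'-f$ small. A small rotation is equivalent to a small change of $f$.

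**Lemma 8** *Let $f(\xi)$ depend continuously on $\xi\in[-\delta,\delta]^m$, and let $U_j$ be the set of $\xi$ for which the $j$-th pair reaches $f(\xi)$. Suppose that each $U_j$ carries a locally constant function, its label, which takes no common value on the faces $\xi_j=\delta$ and $\xi_j=-\delta$. Then some $f(\xi)$ is reached by none of the pairs.*

*Proof.–* Let $Z_j$ be the complement of $U_j$ in the cube. Put $\Phi_j:=0$ on $Z_j$ and $\Phi_j:=\pm\min\{1,\operatorname{dist}(\cdot,Z_j)\}$ on $U_j$. The sign is $+$ exactly where the label has a value that occurs on the face $\xi_j=\delta$. Then $\Phi_j$ is continuous, nonnegative on that face and nonpositive on the opposite one. By the Poincaré–Miranda theorem [Mir40], such functions have a common zero. ■

## 3 A Lower Bound for Every Degree

Write $d=\sum_l a_le_l$ with positive integers $e_l$ and all $a_l\ge2$. Let $e:=\min_l e_l$ and $1\le r\le n-1$, and put

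$$h:=K-r\binom{n+d-e}{n}-(n-1-r).$$

**Proposition 9** *No set of $m\le r(h-1)$ initial pairs is universal.*

We shall force all the paths to travel along a multiple curve, and then place a branch point on each of them by interpolation.

### 3.1 From initial pairs to arcs on a curve.

For $i\le r$ let $P_i:=\prod_lu_{il}^{a_l}$, where $u_{il}\in H_{e_l}$. For $r<i<n$ let $P_i\in H_d$, regarded as its own only factor. Let $\phi\in H_d$. Let $Y_j$ be the irreducible component of $\{g_n^j=0\}$ through its smooth point $\zeta^j$.

We take all the factors and $\phi$ generic. By Bertini's theorem:

- Each choice of one factor from every $P_i$ cuts out, transversally, a smooth irreducible curve $C$.
- Each $C$ meets $\{\phi=0\}$ and every $Y_j$ transversally, at finitely many points, where no other factor vanishes.
- At the points of $C\cap Y_j$ we have $Dg^j_n\ne0$ and $\phi\ne0$.

Since $C$ is a reduced complete intersection, $\dim H_d|_C$ counts the monomials of degree $d$ in which, for $1\le i<n$, the exponent of $X_i$ is less than the degree of the chosen factor of $P_i$. Hence

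$$\dim H_d|_C\ge h. \tag{1}$$

Let $f^0:=(P_1,\dots,P_{n-1},0)$, and let $R$ be the finite set $V(f^0)\cap\{\phi=0\}$. After a rotation, all the paths for $f^0$ exist on $[0,\infty)$. Along the $j$-th path $g_n^j=0$ and $Dg^j_n\ne0$, so it stays in $Y_j$. It therefore converges to a point $p_j\in Y_j$ lying on one of the curves, say $C_j$.

By transversality, there are a closed ball $B_j$ about $p_j$ and $\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$, the equations

$$P_1=\dots=P_{n-1}=g_n^j+\sigma\phi=0 \tag{2}$$

have exactly one solution $x_j(\sigma)$ in $B_j$, and it is interior. The arc $x_j\subseteq C_j$ is analytic. As $\phi(p_j)\ne0$, we may assume that $x_j'$ never vanishes.

Partition $\{1,\dots,m\}$ into sets $J_1,\dots,J_r$ of size at most $h-1$.

**Lemma 10** *There are numbers $\sigma_j\in(0,\sigma_0)$ and forms $\psi_1,\dots,\psi_r\in H_d$ with the following properties, for each $i\le r$.*

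- *The evaluations at $q_j:=x_j(\sigma_j)$, $j\in J_i$, are linearly independent on $H_d$.*
- *For $j\in J_i$, the function $G_j(\sigma):=(g_i^j+\sigma\psi_i)(x_j(\sigma))$ has a simple zero at $\sigma_j$.*
- *The form $\psi_i$ vanishes nowhere on $R$.*

*Proof.–* Consider the evaluations at $q_j$, $j\in J_i$, together with one extra functional. This is either evaluation at a point of $R$, or $\psi\mapsto(\psi\circ x_j)'(\sigma_j)$ for one $j\in J_i$.

Such a family is independent for some choice of the $\sigma_j$. To see this, start with the extra functional. In the second case add evaluation at $q_j$, which is independent of it. Then add the remaining evaluations one at a time. At each step at most $h-1$ functionals are present. By (1), some form in their kernel is not identically zero on the next curve, and so is nonzero at some point of the next arc.

By analyticity, one choice of the $\sigma_j$ serves all these finitely many families. The equations $G_j(\sigma_j)=0$, $j\in J_i$, then define a nonempty affine space of forms $\psi_i$, on which every extra functional is nonconstant. A generic element of this space has the required properties. ■

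### 3.2 From arcs to singular paths.

*Proof of Proposition 9.–* For $j\in J_i$, choose $E_j\in H_d$ with $\sigma_jE_j(q_j)=\mathrm i\,G_j'(\sigma_j)$ and $E_j(q_{j'})=0$ for the other $j'\in J_i$. For $\xi\in[-\delta,\delta]^m$ define

$$f(\xi):=f^0+\eta F(\xi),\qquad F_i(\xi):=\psi_i+\sum_{j\in J_i}\xi_jE_j\quad(i\le r),$$

with $F_i:=0$ for $r<i<n$ and $F_n:=\phi$. We take first $\delta>0$ and then $\eta>0$ small.

*The systems are nonsingular.* Near $p\in R$ there are coordinates $(u_1,\dots,u_{n-1},\phi)$ in which $P_i=u_i^{c_i}$, where $c_i$ is the exponent of the factor vanishing at $p$. Substitute $u_i=\eta^{1/c_i}y_i$ and divide by $\eta$. The equations tend, with their derivatives, to

$$y_i^{c_i}=-F_i(\xi)(p),\qquad \phi=0.$$

This system has $\prod c_i$ regular solutions, because $F_i(\xi)(p)\ne0$ for $i\le r$. Summing over $R$ gives $\mathcal D$ regular zeros of $f(\xi)$, uniformly in $\xi$.

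*The paths follow the arcs.* Put $\sigma:=\eta\tau$. A zero of $g^j+\tau f(\xi)$ satisfies

$$\tau P_i=-(g_i^j+\sigma F_i)\quad(i<n),\qquad g_n^j+\sigma\phi=0. \tag{3}$$

Since (2) has no solution on $\partial B_j$, neither has (3) when $\sigma\le\sigma_0$ and $\tau\ge\tau_1$. Here $\tau_1$ is large and independent of $\eta$ and $\xi$. For small $\eta$, the $j$-th path is inside $B_j$ at time $\tau_1$. So, if $\xi\in U_j$, it stays there until $\sigma=\sigma_0$. By compactness it tends to $x_j(\sigma)$ as $\eta\to0$, uniformly for $|\sigma-\sigma_j|\le\delta$ and $\xi\in U_j$.

*The labels.* Let $j\in J_i$. On $B_j$ write $P_i=-G_j'(\sigma_j)u^a$, with $u$ holomorphic and $a\ge2$. Put $w:=\tau^{1/a}u$ along the path. By (3) and Taylor's formula, for $|\sigma-\sigma_j|\le\delta$,

$$w^a=(\sigma-\sigma_j)+\mathrm i\,\xi_j+\text{error}.$$

The error is $O(\delta^2)$ plus a term that tends to $0$ with $\eta$. We may assume that its modulus is less than $\delta/2$.

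Thus $w^a$ lies in the left half-plane at $\sigma_j-\delta$ and in the right half-plane at $\sigma_j+\delta$. Define $z^{1/a}$ using arguments in $(-\pi/2,3\pi/2)$. At each of these two times, $w/(w^a)^{1/a}$ is a root of unity that depends continuously on $\xi\in U_j$. Take their quotient as the label.

If $\xi_j=\delta$, then $w^a$ passes through the upper half-plane and the label is $1$. If $\xi_j=-\delta$, it passes through the lower half-plane and the label is $\exp(\pm2\pi\mathrm i/a)\ne1$. Lemma 8 finishes the proof. ■

### 3.3 Proof of the lower bound in Theorem 1.

Let $\beta:=\min\{d,11\}$. We can always arrange that $e\ge d/\beta$:

- If $d\le11$, use $d=d\cdot1$.
- If $d>11$ is even, use $d=2\cdot(d/2)$.
- If $d>11$ is odd, use $d=2e_1+3e_2$ with $e_2$ an odd integer in $[d/11,3d/11]$.

Then

$$\binom{n+d-e}{n}\Big/K=\prod_{l=0}^{e-1}\frac{d-l}{n+d-l}\le\Big(1+\frac nd\Big)^{-e}\le\frac\beta{n+\beta}.$$

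Take $r:=\lceil n/(2\beta)\rceil$. This gives $r\ge(n+\beta)/(3\beta)$ and $h-1\ge nK/(2(n+\beta))-n$.

If $K\ge4(n+\beta)$, it follows that $r(h-1)\ge nK/(12\beta)>N/200$, and Proposition 9 applies. Otherwise $\binom{n+d}2\le K<4(n+d)$. Then $n+d\le8$ and $N<192$, so the bound is trivial. ■

## 4 A Series of Deformations

Section 3 spends one complex coefficient on each pair. To spend one *real* coefficient, we first send the paths to many different points. We then arrange that a path becomes singular when the value of a form at its point crosses a whole real line, rather than a half-line. The conditions to be met are then real linear equations, with no sign constraints.

Write $d=ae$ with $a\ge3$ and $e\ge2$. Let $n$ be large and $m\le2N$. In this section

$$h:=\binom nd=(1-O(1/n))K,$$

and implied constants depend only on $d$.

We rescale the $g^j$ so that positively proportional systems are equal, and discard repeated pairs. Applying the same matrix of $GL_n(\mathbb C)$ to the equations of all the $g^j$ does not affect universality. The components of each $g^j$ are linearly independent, and two injective linear maps that are proportional at every vector are proportional. So, using a generic matrix, we may assume that $g_1^j$ is a positive multiple of $g_1^{j'}$ only if $g^j=g^{j'}$.

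### 4.1 From arbitrary pairs to small groups.

A *frame of level $k$* is a system $S=(u_1,\dots,u_k,f_{k+1},\dots,f_n)$ with $u_i\in H_e$, $f_i\in H_d$ and only regular zeros. We associate with it

$$f_S:=(u_1^a,\dots,u_k^a,f_{k+1},\dots,f_n)\in\mathcal H .$$

The frame is *generic* if the following hold.

- **(G1)** Any set of at most $h$ zeros of $S$ imposes independent conditions on $H_d$.
- **(G2)** At each $p\in V(S)$ all the $g_i^j(p)$ are nonzero, and $g_1^j(p)/g_1^{j'}(p)$ is a positive real only if $g^j=g^{j'}$.

Almost every frame is generic. Condition (G2) excludes a null set of points. For (G1) we use the Uniform Position Theorem [ACGH85, Ch. III, §1]: subsets of equal size of a general hyperplane section of an irreducible curve impose equally many conditions on a given linear system. We apply it to a Veronese image of the curve defined by the first $n-1$ equations. The whole of $V(S)$ imposes at least $\binom nd$ conditions, since it is a reduced complete intersection with all degrees at least $2$.

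From now until Subsection 4.4, after each perturbation we apply a small rotation that makes the system tame. A *group* is the set of indices $j$ with a given landing point.

Let $j$ land at $p$ for a generic frame. Along its path $\tau u_i^a=-g_i^j$ for $i\le k$. Therefore

$$\tau^{1/a}u_i\longrightarrow y_i^j,\qquad (y_i^j)^a=-g_i^j(p)\ne0. \tag{4}$$

Use the components of $S$ as coordinates, rescaled as in (4), and take $\tau^{-1/a}$ as a parameter. The implicit function theorem shows that $g^j$, $p$ and $y^j$ determine the path, and hence $j$.

**Lemma 11** *Let $S$ be a generic frame of level $k\ge2$. Select at most $h$ groups, each with at least $4a$ members. There is a generic frame of level $k-1$ whose groups refine those of $S$, and which divides each selected group into parts of at most three quarters of its size.*

*Proof.–* We perturb the $k$-th equation twice.

*First perturbation.* Suppose that two members of a group have positively proportional vectors $\bar y^j:=(y^j_1,\dots,y^j_{k-1})$. By (G2) they have the same $g^j$, and then the same $\bar y^j$. So at most $a$ members of a group share such a direction. For a generic linear form $L$, the numbers $L(\bar y^j)$ are therefore nonzero, and at most $a$ of those in a group have the same argument.

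Take $q\in H_{d-e}$ vanishing nowhere on $V(S)$, and replace $u_k^a$ by

$$u_k^a-\epsilon\,q\,L(u_1,\dots,u_{k-1}),$$

with $\epsilon>0$ small. The zero set does not change. By Lemma 7, neither do the landing points nor, up to the rotation, the limits (4) for $i<k$. Along the new path,

$$\tau^{1/a}u_k^a\longrightarrow\epsilon\,q(p)L(\bar y^j)\ne0 .$$

Thus $\arg u_k$ has a limit $\theta_j$, and at most $a$ members of a group have the same $\theta_j$.

*Choice of sectors.* For a selected group at $p$, divide the circle into $a$ equal open arcs whose endpoints avoid the $\theta_j$. We can do this so that no arc contains more than three quarters of the group. Indeed, suppose that one arc does, and turn the partition. After an angle $2\pi/a$, that arc contains less than a quarter. It loses at most $a$ members at a time, so at some position it contains between a half and three quarters. Let $\alpha_p$ be the center of one arc of the resulting partition.

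*Second perturbation.* By (G1), there is $\chi\in H_d$ with $\chi(p)=\exp(\mathrm ia\alpha_p)$ at all the selected points. Subtract $\epsilon'\chi$ from the $k$-th equation, with $\epsilon'>0$ small. The zeros stay in small affine balls, so they remain finite in number. Apply Lemma 7 again. For $\tau\ge\tau_1$, the path of a member of a selected group satisfies

$$u_k^a=\big(\epsilon\,q\,L(u)-g_k^j/\tau\big)+\epsilon'\chi .$$

The two summands have arguments $a\theta_j+o(1)$ and $a\alpha_p+o(1)$, and these directions are not opposite. Hence $u_k\ne0$, and $\arg u_k$ stays within $o(1)$ of the interval joining $\theta_j$ to the center of its arc. At the landing point $u_k^a=\epsilon'\chi\ne0$. So members in different arcs land at different points.

Finally, perturb $u_1,\dots,u_{k-1}$ and the other equations to a generic frame of level $k-1$. By Lemma 7, distinct landing points remain distinct under each of these perturbations. ■

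**Proposition 12** *There is a generic frame of level $k\ge n-O(\sqrt n\log n)$ all of whose groups have at most $\sqrt n$ members.*

*Proof.–* Start at level $n$. Apply Lemma 11 repeatedly, selecting $h$ groups of size greater than $\sqrt n$, or all of them if there are fewer.

The sum over $j$ of the logarithm of the size of the group of $j$ lies between $0$ and $m\log m$. A round with $h$ selected groups lowers it by at least $h\sqrt n\log(4/3)$. Since $m/h=O(n)$ and $\log m=O(\log n)$, there are $O(\sqrt n\log n)$ such rounds. Any other round ends the process or multiplies the largest size by at most $3/4$, so there are $O(\log n)$ of those. ■

### 4.2 From complex to real conditions.

Fix the frame $S$ of Proposition 12. From now on, "group" refers to this frame. Let $p_j$ be the landing points and $R:=V(S)$. For $\chi\in H_d$ vanishing nowhere on $R$, define up to sign

$$\lambda_j(\psi):=\frac{\psi(p_j)}{\big(\chi(p_j)\,g_1^j(p_j)\big)^{1/2}},\qquad\psi\in H_d .$$

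A set $J$ of indices is *admissible* if $|J|\le2h-2$ and it has at most one member in each group.

**Lemma 13** *For almost every $\chi$, the following holds for every admissible $J$. The functionals $\operatorname{Im}\lambda_j$, $j\in J$, are linearly independent over $\mathbb R$, and their common kernel contains a form that vanishes nowhere on $R$.*

*Proof.–* Fix $J$ and $p\in R$, and let $\nu$ be evaluation at $p$. It suffices to show that, for almost every $\chi$, the functionals

$$\operatorname{Re}\nu,\qquad\operatorname{Im}\nu,\qquad\operatorname{Im}\lambda_j\quad(j\in J,\ p_j\ne p)$$

are independent. Their Gram determinant is real analytic on the connected set of allowed $\chi$, so one example is enough.

Split the indices involved into sets $A$ and $A'$ of size at most $h-1$. By (G1), some $\chi_0$ vanishes at the $p_j$, $j\in A$, and at no other point of $R$. Let $\chi_1$ vanish nowhere on $R$, and put $\chi:=\chi_0+t\exp(-2\mathrm i\theta)\chi_1$.

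As $t\downarrow0$, and up to nonzero real factors, $\lambda_j$ tends to $\exp(\mathrm i\theta)\nu_j$ for $j\in A$ and to $\nu_j$ for $j\in A'$. Here $\nu_j$ is a nonzero multiple of evaluation at $p_j$ that does not depend on $\theta$. Put $T:=\exp(-2\mathrm i\theta)$. The limiting real functionals are independent exactly when the vectors

$$(\nu,0),\qquad(0,\bar\nu),\qquad(\nu_j,-T\bar\nu_j)\ \ (j\in A),\qquad(\nu_j,-\bar\nu_j)\ \ (j\in A')$$

are independent over $\mathbb C$. For $T=0$ they are: apply (G1) to the second components and then to the first. So they are independent for all but finitely many $T$. Choose such a $T$ of modulus $1$, and then $t$ small. ■

Fix such a $\chi$, and replace the $k$-th equation by $u_k^a+\epsilon\chi$, with $\epsilon>0$ small. Each point of $R$ splits into $a$ nearby points, and we obtain a frame $S'$ of level $k-1$.

We now let $p_j$, $y^j$, $\lambda_j$ and $R$ refer to $S'$. The conclusion of Lemma 13 is stable under small displacements of the points, so it still holds. So does (4), for $i<k$. Moreover,

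$$u_k^a=-\epsilon\chi\ne0\quad\text{on }R. \tag{5}$$

### 4.3 From half-lines to lines.

Let $D$ be the Dickson polynomial defined by $D(x+y,xy)=x^a+y^a$. It satisfies

$$D(s,0)=s^a,\qquad D(\rho w,\rho^2)=\rho^aD(w,1),\qquad D(2\cos\theta,1)=2\cos a\theta .$$

Let $\Omega$ be the complex plane slit along $(-\infty,-2]$ and $[2,\infty)$. For $0\le l<a$, the map $\theta\mapsto z=2\cos a\theta$ is a biholomorphism from the strip $l\pi/a<\operatorname{Re}\theta<(l+1)\pi/a$ onto $\Omega$. The functions $W_l(z):=2\cos\theta$ are the $a$ solutions of $D(w,1)=z$ on $\Omega$. We need two facts about them.

- **(W1)** If $l\pi/a<|\vartheta|<(l+1)\pi/a$, then every $w$ with large modulus and argument close to $\vartheta$ lies in $W_l(\Omega)$.
- **(W2)** If $1\le l\le a-2$, then in the interior of *both* slits the boundary values of $W_l$ from above and from below differ.

Both follow from the formula for $\cos(\alpha+\mathrm it)$. In (W2), the boundary values are $2\cos(l'\pi/a\pm\mathrm it)$ with $t>0$ and $1\le l'\le a-1$.

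Fix a square root of $y_1^ju_k(p_j)$ for each $j$. For $2\le i\le k-1$ and $|\omega_i|=1$, put

$$\vartheta_{ij}:=\arg\frac{y_i^j}{\omega_i\big(y_1^ju_k(p_j)\big)^{1/2}}\in(-\pi,\pi].$$

We say that $j$ is *inner for $i$* if $l\pi/a<|\vartheta_{ij}|<(l+1)\pi/a$ for some $1\le l\le a-2$.

**Lemma 14** *Assume that*

$$k-2\ge\frac m{2h-2}+3\sqrt n\log m+1. \tag{6}$$

*Then there are $\omega_2,\dots,\omega_{k-1}$ and a partition of the indices into admissible sets $J_2,\dots,J_{k-1}$ such that every $j\in J_i$ is inner for $i$.*

*Proof.–* Treat $i=2,3,\dots$ in turn. If $m'$ indices are unassigned, pick one from each group that still contains some. This gives at least $m'/\sqrt n$ candidates. For uniformly random $\omega_i$, each is inner with probability $(a-2)/a\ge1/3$. Choose $\omega_i$ so that at least a third of them are inner, and put these in $J_i$, up to a maximum of $2h-2$.

The maximum is attained at most $m/(2h-2)$ times. Every other step multiplies $m'$ by at most $1-1/(3\sqrt n)$. ■

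Assume (6). Let $\beta_i:=\epsilon'\omega_i$ with $\epsilon'>0$ small, and let $f'$ be obtained from $f_{S'}$ by setting

$$f_i':=D(u_i,\beta_i^2u_1u_k),\qquad2\le i\le k-1 .$$

The zero set and the landing points do not change. For $j\in J_i$ and $\tau\ge\tau_1$, define along the $j$-th path

$$\rho:=\beta_i(u_1u_k)^{1/2},\qquad w:=u_i/\rho,\qquad z:=D(w,1)=f_i'/\rho^a, \tag{7}$$

using the continuous square root that corresponds to the one fixed above.

The relation $\tau u_1^a=-g_1^j$ still holds. So $\rho$ has almost constant argument, and $|\rho|^a$ is of order $\tau^{-1/2}$. Consequently $z=-g_i^j/(\tau\rho^a)$ tends to $0$, and its argument is $a\vartheta_{ij}+o(1)$ throughout. In particular, $z$ is never real.

At time $\tau_1$, the argument of $w$ is $\vartheta_{ij}+o(1)$, and $|w|\to\infty$ as $\epsilon'\to0$. By (W1) and continuity,

$$w=W_{l_j}(z)\quad\text{for all }\tau\ge\tau_1,\qquad\text{where }1\le l_j\le a-2. \tag{8}$$

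### 4.4 Proof of Theorem 3.

We keep $f'$ fixed and tame. By (4) and (5), for $j\in J_i$ the functional

$$\ell_j(\psi):=-\lim_{\tau\to\infty}\frac{\psi}{\sqrt\tau\,\rho^a},$$

with the limit taken along the $j$-th path, equals $\pm c_i\lambda_j$. The constant $c_i\ne0$ depends only on $i$.

By Lemma 13, there are forms $\psi_i^*$ that vanish nowhere on $R$ and satisfy $\ell_j(\psi_i^*)\in\mathbb R\setminus\{0\}$ for $j\in J_i$. There are also forms $E_j$ such that

$$\psi_i(\xi):=\psi_i^*+\sum_{j\in J_i}\xi_jE_j\qquad\text{satisfies}\qquad\operatorname{Im}\ell_j(\psi_i(\xi))=\xi_j\quad(j\in J_i).$$

Choose $\delta$ so small that, on $[-\delta,\delta]^m$, the $\psi_i(\xi)$ vanish nowhere on $R$ and $\operatorname{Re}\ell_j(\psi_i(\xi))\ne0$ for $j\in J_i$. Choose $T>0$ with $T|\operatorname{Re}\ell_j(\psi_i(\xi))|>3$ there. Let $\phi\in H_d$ vanish nowhere on $R$, and put

$$f(\xi):=f'+\big(\eta^3\phi,\ \eta\psi_2(\xi),\dots,\eta\psi_{k-1}(\xi),\ 0,\dots,0\big),$$

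with $\eta>0$ small.

*The systems are nonsingular.* Near $p\in R$, use the components of $S'$ as coordinates. Substitute $u_1=\eta^{3/a}y_1$ and $u_i=\eta^{1/a}y_i$ for $2\le i<k$. After division by $\eta^3$ and $\eta$ respectively, the first $k-1$ equations tend to

$$y_1^a=-\phi(p),\qquad y_i^a=-\psi_i(\xi)(p).$$

The other equations set the remaining coordinates to zero. This gives $a^{k-1}|R|=\mathcal D$ regular zeros, uniformly in $\xi$.

*The labels.* Apply Lemma 7 to $f'$, with a new ball and a new $\tau_1$. Let $j\in J_i$ and $\xi\in U_j$, and define $\rho,w,z$ by (7) along the path for $f(\xi)$. Put $\tau^*:=(T/\eta)^2$. For $\tau_1\le\tau\le\tau^*$ we have $\tau u_1^a=-g_1^j-\tau\eta^3\phi$, where $\tau\eta^3\le T^2\eta$. Hence

$$z=-\frac{g_i^j/\tau+\eta\psi_i(\xi)}{\rho^a}=o(1)+\eta\sqrt\tau\,\big(\ell_j(\psi_i(\xi))+o(1)\big). \tag{9}$$

At time $\tau^*$, the point $z$ lies in one of the half-planes $\Pi=\{\pm\operatorname{Re}z>2\}$, the same for all $\xi$. The equation $D(w,1)=z$ has $a$ disjoint holomorphic branches over $\Pi$. Take as the label the branch on which $w$ lies at time $\tau^*$. It is locally constant on $U_j$.

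Suppose that $\xi_j=\pm\delta$. The last term of (9) then stays in a fixed closed cone that meets the real axis only at $0$. This cone is at a positive distance from the slits, so $z$ stays in $\Omega$. By (8) and continuity, $w=W_{l_j}(z)$ up to time $\tau^*$. At that time $\operatorname{Im}z$ has the sign of $\xi_j$. By (W2), the labels on the two faces differ.

Lemma 8 gives a nonsingular system reached by none of the pairs. By Proposition 12, condition (6) holds for all $m$ up to

$$(2h-2)\big(n-O(\sqrt n\log n)\big)=\Big(2-O\Big(\frac{\log n}{\sqrt n}\Big)\Big)N .$$

This proves the lower bound, and Theorem 4 gives the limit. ■

## 5 From Random Pairs to Finite Sets

### 5.1 Estimates for one pair.

For $F\in\mathcal H$ and a unit vector $x$, let $s(F,x)$ be the $n$-th singular value of $DF(x)$. At a zero, $\mu_{\rm norm}(F,x)=\sqrt d\,\|F\|/s(F,x)\ge1$. We return to the parameter $t\in[0,1]$ and put

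$$\varrho(g,\zeta;f):=\min_ts(f_t,\zeta_t)^2,\qquad\varrho_0(f):=\min_{x\in V(f)}s(f,x)^2,$$

with $\varrho:=0$ if $f$ is not reached. Let $\Lambda:=8d^2$.

**Lemma 15** *Assume that all systems have norm at most $2$. When a regular zero is continued along a segment of systems, $s^2$ is $\Lambda$-Lipschitz with respect to length. The functions $\varrho_0$ and $\varrho(g,\zeta;\cdot)$ are also $\Lambda$-Lipschitz.*

*Proof.–* We use the standard bounds $\|D^lF(x)\|\le d^l\|F\|$ for $l=0,1,2$. With unit representatives such that $\dot x\perp x$, they give

$$\|\dot x\|\le\|\dot F\|/s,\qquad|\dot s|\le d\|\dot F\|+2d^2\|\dot F\|/s .$$

Since $s\le2d$, the first claim follows. In particular, the continuation exists for every length less than $s^2/\Lambda$.

For $\varrho_0$, continue all $\mathcal D$ zeros. For $\varrho$, suppose that $\Lambda\|f-f'\|<\varrho(g,\zeta;f)$, and continue each $\zeta_t$ from $f_t$ to $(1-t)g+tf'$. The endpoints depend continuously on $t$ and form the path for $f'$. ■

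The next estimate is a variant of those in [BC11, §§7–8].

**Lemma 16** *Let $F$ be complex Gaussian with any mean, and with independent Bombieri–Weyl coordinates of variance $v$. The expected number of zeros of $F$ with $s^2\le\varrho$ is at most $\mathcal D\,n^3\varrho^2/(2v^2)$.*

*Proof.–* For fixed $x$, the matrix $A:=DF(x)|_{x^\perp}$ is independent of $F(x)$. Its entries are independent Gaussians of variance $dv$. By the Rice formula [AW09], the expected number of zeros with $A$ in a set $\mathcal A$ is the integral over $x$ of $\mathbb E[|\det A|^2\mathbf 1_{\mathcal A}]$ times the density of $F(x)$ at $0$. So it suffices to bound the probability that $s^2\le\varrho$ when the law of $A$ is weighted by $|\det A|^2$.

If $s^2\le\varrho$, some row of $A$ is within distance $\sqrt{n\varrho}$ of the span of the others. Given the other rows, this distance is $|Z|$ for a complex Gaussian $Z$ of variance $dv$, and $|\det A|$ is proportional to $|Z|$. Now

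$$\mathbb E\big[|Z|^2\mathbf 1_{|Z|^2\le n\varrho}\big]\le\frac{n^2\varrho^2}{2v},\qquad\mathbb E|Z|^2\ge v .$$

Summing over the $n$ rows proves the lemma. ■

Positive scaling of $g$ or $f$ does not change $\mu(g,\zeta;f)$. So we may take $f\in\mathbb S$, and draw $g$ as a centered Gaussian with $v=1/(N+1)$ conditioned on $\|g\|\le2$. This event has probability at least $3/4$. We pass from points to paths as in [SS94].

**Proposition 17** *Let $f\in\mathbb S$ and $\varrho_0(f)\ge\alpha$, where $0<\alpha\le1$. For $0<\varrho\le\alpha/4$,*

$$\operatorname{Prob}\big[\varrho(g,\zeta;f)\le\varrho\big]\le B\alpha^{-3}\varrho,\qquad B:=C_0d^8n^3N^2,$$

*where $C_0\ge1$ is a universal constant.*

*Proof.–* Since $\|f-g\|\le3$, the function $s^2$ is $3\Lambda$-Lipschitz in $t$ along a path. Put $\delta:=\alpha/(6\Lambda)$. Then $\varrho_0(f_t)\ge\alpha/2$ for $t\ge1-\delta$.

Suppose that $\varrho(g,\zeta;f)\le\varrho$. Either $s(g,\zeta)^2\le\varrho$, or there is a first time at which $s^2=\varrho$. In the second case, the path continues for a further time $\varrho/(6\Lambda)$ with $s^2\le3\varrho/2<\alpha/2$. This interval must lie in $[0,1-\delta]$.

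Distinct zeros of $g$ have distinct continuations. We apply Lemma 16 to $f_t$, with $v=(1-t)^2/(N+1)$, before conditioning. The probability is then at most

$$\frac43\cdot\frac{n^3(N+1)^2}2\left(\varrho^2+\frac{6\Lambda}\varrho\cdot\frac{9\varrho^2}4\int_0^{1-\delta}\frac{dt}{(1-t)^4}\right).$$

The integral is at most $72\Lambda^3\alpha^{-3}$, and the claim follows. ■

### 5.2 Proof of Theorem 4.

Let $\kappa:=b/(b-2N-1)$. For each integer $l\ge0$, put

$$A_l:=24\Lambda\cdot\frac{3M}b\cdot B\,2^{3l},\qquad\varrho_l':=\big(2^{l+2}A_l\big)^{-\kappa}.$$

Let $\mathcal N_l$ be a maximal subset of $\{f\in\mathbb S:\varrho_0(f)\ge2^{-l}\}$ whose points are at least $\varrho'_l/(2\Lambda)$ apart. The sphere has real dimension $2N+1$, and a comparison of volumes gives

$$|\mathcal N_l|\le(24\Lambda/\varrho'_l)^{2N+1}.$$

By Proposition 17 and the bound $\binom Mb\le(3M/b)^b$, the probability that some $f\in\mathcal N_l$ has $b$ pairs with $\varrho(g,\zeta;f)\le\varrho'_l$ is at most

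$$|\mathcal N_l|\binom Mb\big(B\,2^{3l}\varrho'_l\big)^b\le A_l^b\,(\varrho'_l)^{\,b-2N-1}=2^{-(l+2)b}.$$

The sum over $l$ is at most $2^{-b}$. Suppose that none of these events occurs.

Given $f\in\mathbb S\setminus\Sigma$, choose $l$ with $\mu_{\max}(f)^2\le2^l\le2\mu_{\max}(f)^2$. Then $\varrho_0(f)\ge2^{-l}$, so $f$ is within distance $\varrho'_l/(2\Lambda)$ of $\mathcal N_l$. By Lemma 15, all but at most $b-1$ pairs satisfy $\varrho(g,\zeta;f)\ge\varrho'_l/2$. For these pairs,

$$\mu(g,\zeta;f)^2\le\frac{8d}{\varrho'_l}\le\Big(C\,\frac Mb\,d^{11}n^3N^2\mu_{\max}(f)^8\Big)^{\kappa}.\qquad\blacksquare$$
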